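# Active comparison of ranking functions under finite-state user models: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Active evaluation saves labeling effort by drawing test queries from a cost-optimal sampling distribution. For Discounted Cumulative Gain and Expected Reciprocal Rank, this distribution can be computed in polynomial time, both for evaluating one ranking function and for comparing two. We ask which other measures share this property, among all measures defined by a user with finitely many states. Evaluation always takes linear time. For comparison, we prove a dichotomy that covers every aperiodic measure with any number of relevance grades: the problem is polynomial if the transition matrices are simultaneously triangularizable, and #P-hard otherwise. For binary relevance we also classify all periodic measures. In particular, a user who gives up after two irrelevant results in total leads to a tractable problem, while a user who gives up after two in a row leads to a #P-hard one.

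**Keywords** Information retrieval · Active evaluation · User models · Counting complexity

## 1 Introduction

This paper studies how the choice of a performance measure affects the difficulty of designing an optimal comparison of two ranking functions. Sawade et al. (2013) derive the distribution from which test queries should be drawn when relevance labels are costly. That distribution is defined by a sum over exponentially many label vectors. Their Theorem 3 evaluates the sum in polynomial time for Discounted Cumulative Gain (DCG) (Järvelin and Kekäläinen 2002) and Expected Reciprocal Rank (ERR) (Chapelle et al. 2009), with a separate calculation for each measure.

Both measures describe a user who reads a list from the top and remembers very little. So do many other measures (Moffat and Zobel 2008; Chuklin et al. 2013), and one might expect bounded memory to be the reason why dynamic programming succeeds. In a comparison, however, the same labels are read in two different orders. We therefore ask: *for which finite-state users can the optimal sampling distribution for a comparison be computed in polynomial time?*

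For aperiodic users the answer is a dichotomy (Theorem 1). Either the states can be chosen, after a linear change of coordinates, so that the user never returns to a state once it is left, or the problem is #P-hard. The first case contains DCG and ERR. The second contains arbitrarily small perturbations of ERR. In the first case the degree of the polynomial grows linearly with the number of states, and this growth is necessary under the Exponential Time Hypothesis (Theorem 2). Periodic users, such as those who read a grid row by row, allow further algorithms. For binary relevance, two algorithms account for all measures that are not #P-hard (Theorem 3).

Section 2 defines finite-state measures. Sections 3 and 4 treat the aperiodic and the periodic case, and Sect. 5 applies the results to concrete user models. Section 6 reviews related work and Sect. 7 concludes.

## 2 Problem setting

We adopt the pool-based setting of Sawade et al. (2013). Each query $x$ in a pool $D$ has a labeling cost $\lambda(x)>0$ and two result lists $\mathbf r_1(x)$ and $\mathbf r_2(x)$. Neither list repeats an item, and the lists may differ in their lengths and items. Let $n$ bound the number of items per query. Item $z$ has a label $y_z\in\mathcal Y=\{0,\dots,y_{\max}\}$, where $y_{\max}\ge1$. Labels are independent, with given rational probabilities $p(y_z|x,z;\theta)$.

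For a measure $L$, write $L_i=L(\mathbf r_i(x),\mathbf y)$ and $\delta=L_1-L_2$, and let $\Delta_\theta$ be the average of $\mathbb E[\delta|x;\theta]$ over the pool. The cost-optimal sampling distribution (Sawade et al. 2013, Corollary 1) is

$$q^*(x)\propto\sqrt{v(x)/\lambda(x)},\qquad v(x)=\mathbb E\big[(\delta-\Delta_\theta)^2\,\big|\,x;\theta\big].\tag{1}$$

For a fixed measure $L$, the problem $\mathrm{Compare}(L)$ is to compute all $v(x)$ from the lists, probabilities and costs. Our hardness results use polynomial-time Turing reductions. They hold already for deciding whether $q^*(x)\ge q^*(x')$ for two given queries.

A *finite-state measure* with $w$ states consists of a row vector $\alpha$, matrices $M_y$ for $y\in\mathcal Y$, and a column vector $\omega$, all rational and of dimension $w$. It also has nonzero rational discounts $\phi(i)$, computable in time polynomial in $i$. For a word $u=u_1\dots u_m$ of labels, let $M_u=M_{u_1}\cdots M_{u_m}$, and define

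$$g(u)=\alpha M_u\omega,\qquad L(\mathbf r,\mathbf y)=\sum_{i=1}^{|\mathbf r|}\phi(i)\,g(y_{r_1}\dots y_{r_i}).\tag{2}$$

One may read $M_y$ as the transition matrix of a user who sees an item of grade $y$, and $g(u)$ as the expected gain at the last item of $u$. We allow arbitrary rational entries. With $\alpha=(1,0)$, $\omega=(0,1)^{\mathsf T}$ and $\ell(y)=(2^y-1)/2^{y_{\max}}$, the matrices

$$M_y=\begin{pmatrix}1&2^y-1\\0&0\end{pmatrix}\qquad\text{and}\qquad M_y=\begin{pmatrix}1-\ell(y)&\ell(y)\\0&0\end{pmatrix}$$

give DCG (with rounded logarithmic discounts) and ERR (with $\phi(i)=1/i$).

Unless stated otherwise, the representation is *minimal*: the rows $\alpha M_u$ span $\mathbb Q^w$, and so do the columns $M_u\omega$. Every representation can be reduced to a minimal one (Berstel and Reutenauer 2011).

Let $K$ be the field of algebraic numbers. In a suitable basis of $K^w$, all $M_y$ are block upper triangular, and each family $N=(N_y)_{y\in\mathcal Y}$ of corresponding diagonal blocks has no common invariant subspace other than zero and the whole space. We call these families the *components* of $L$. If a component has dimension $d\ge2$, Burnside's theorem states that the products $N_u$ over nonempty words span all $d\times d$ matrices (Radjavi and Rosenthal 2000). In analogy to Markov chains, its *period* is

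$$\gcd\{|u|\ge1:\operatorname{tr}N_u\ne0\}.$$

The measure is *aperiodic* if all components of dimension at least two have period one. All algebraic constants below depend only on $L$. They lie in a fixed number field, in which exact linear algebra takes polynomial time.

Moments of a single ranking are easy to compute. Adding a coordinate for the running total gives

$$L(\mathbf r,\mathbf y)=(\alpha,0)\prod_{i=1}^{|\mathbf r|}\begin{pmatrix}M_{y_{r_i}}&\phi(i)M_{y_{r_i}}\omega\\0&1\end{pmatrix}\begin{pmatrix}0\\1\end{pmatrix}.\tag{3}$$

The factors are independent. Taking expectations factor by factor yields $\mathbb E[L\prod_z h_z(y_z)]$, for any functions $h_z$, in $\mathcal O(n)$ operations. Doing so with Kronecker squares yields $\mathbb E[L^2]$. The optimal distribution for evaluating one ranking function depends only on these moments and thus takes linear time. In Eq. (1), the only remaining term is $\mathbb E[L_1L_2]$.

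## 3 A dichotomy for aperiodic measures

**Theorem 1** (Complexity of optimal comparison) *Let $L$ be a finite-state measure.*

(a) *If all components have dimension one, and $k$ of them are nonzero, then $\mathrm{Compare}(L)$ can be solved in polynomial time, with $\mathcal O(|D|\,n^{k+1})$ arithmetic operations.*

(b) *If some component has dimension at least two and period one, then $\mathrm{Compare}(L)$ is #P-hard.*

*Every aperiodic measure falls under exactly one of these cases. Case* (a) *holds if and only if*

$$\operatorname{tr}M_u=\operatorname{tr}M_{u'}\quad\text{whenever }u'\text{ is a reordering of }u,\tag{4}$$

*and this condition can be tested in polynomial time from the matrices.*

For DCG and ERR we have $k=1$, which recovers the quadratic bound of Sawade et al. (2013) for comparisons under ERR.

Condition (4) has a behavioral meaning. Applied to powers of $u$, it says that the eigenvalues of $M_u$ do not depend on the order of $u$. These eigenvalues are the rates at which gains decay along the list $uuu\dots$. In the tractable case, the user's long-run persistence may therefore depend on the mix of grades, but not on their arrangement.

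**Theorem 2** (Growth of the exponent) *Assume the Exponential Time Hypothesis. Then no algorithm solves $\mathrm{Compare}(L)$ for all measures given by $w\times w$ upper triangular matrices in time $F(w)\,s^{o(w)}$, where $s$ is the input size and $F$ is any computable function. This holds already for four relevance grades.*

Theorem 2 is proved in the Appendix.

The difficulty in Theorem 1(b) is that a query supplies only two copies of the function $g$, whereas a reduction from a graph problem needs one gadget per vertex. We will show that a list can be cut into independent segments, and that some segment yields a suitable gadget. This requires five lemmata.

For a nonzero function $f$ of $m$ labels, consider the polynomial

$$P_f(t_1,\dots,t_m)=\sum_u f(u)\prod_{i=1}^m t_{i,u_i}$$

in *weight vectors* $t_i\in K^{\mathcal Y}$. It is homogeneous of degree one in each $t_i$, so each $t_i$ occurs in exactly one irreducible factor. This partitions the arguments into *blocks*. The blocks give the finest way of writing $f$ as a product of functions of disjoint arguments. We call $f$ *indecomposable* if it has a single block.

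A *projection* of $f$ onto some arguments sums out each other argument against a weight vector. A statement about a *generic* projection holds for all weights outside the zero set of some nonzero polynomial.

**Lemma 1** (Projections) *Let $f$ be nonzero.*

(i) *Two arguments lie in the same block if and only if the generic projection onto them has rank at least two.*

(ii) *The generic projection onto three arguments of one block is indecomposable.*

(iii) *The support of a generic projection is the projection of the support of $f$.*

(iv) *If $f$ has three arguments, is indecomposable and has no zeros, then it has an indecomposable restriction to two labels per argument.*

For a component $N$, put $N(t)=\sum_y t_yN_y$. This is the factor contributed by an item that has weights $t$ and occurs in only one list. Let $\mathcal V_m$ be the Zariski closure of the set of products $N(t_1)\cdots N(t_m)$. That is, a matrix belongs to $\mathcal V_m$ if every polynomial that vanishes on all these products vanishes on it.

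**Lemma 2** (Cut matrix) *Let $N$ be a component of dimension at least two. Some $\mathcal V_j$ contains a matrix $E=ba$, where $b$ is a column, $a$ is a row, and $ab=1$. If $N$ has period one, then $E\in\mathcal V_m$ for all sufficiently large $m$.*

We fix such a matrix for each of these components. Its *segment functions* are $f_m(u)=aN_ub$ for $u\in\mathcal Y^m$; we omit $m$ when it is clear. Since $EN_uEN_{u'}E=f(u)f(u')E$, inserting $E$ separates a list into segments.

**Lemma 3** (Ternary gadget) *Let $N$ have dimension at least two and period one. Some projection of a segment function, restricted to two labels per argument, is an indecomposable $2\times2\times2$ tensor without zeros.*

A *network* has two *sides*. Each side is a collection of segments, that is, of sequences of items, and no item occurs twice on the same side. Every item $z$ has a type $c(z)$ from a fixed finite set, and every type has a vector of indeterminate weights. Given components $N,N'$ with segment functions $f,f'$, the *network polynomial* is

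$$\sum_{\mathbf y}\ \prod_z t_{c(z),y_z}\prod_{\sigma\text{ on side }1}f(\mathbf y_\sigma)\prod_{\sigma\text{ on side }2}f'(\mathbf y_\sigma).\tag{5}$$

An item that occurs on only one side sums out an argument, and zero weights exclude labels. Networks may therefore be built from fixed projections and restrictions of segment functions.

**Lemma 4** (Simulation) *For any two components of dimension at least two, equal or not, network polynomials can be computed in polynomial time with an oracle for $\mathrm{Compare}(L)$.*

Let $H$ be a 3-regular bipartite graph with a proper coloring of its edges by $1,2,3$. Let $T$ be a $2\times2\times2$ tensor, and let $G_1,G_2,G_3$ be $2\times2$ matrices. Place a bit at each end of each edge. A vertex contributes the value of $T$ on its three bits, ordered by color. An edge of color $i$ contributes the entry of $G_i$ indexed by its left and right bit. Let $Z_H(T;G_1,G_2,G_3)$ be the product of all contributions, summed over all bits.

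**Lemma 5** (Counting matchings) *Fix an indecomposable $T$ and invertible $2\times2$ matrices $B_1,B_2,B_3$, each with at most one zero entry. Put*

$$G_i=S_{i1}B_iS_{i2}B_i^{\mathsf T}S_{i3},\tag{6}$$

*where the $S_{ij}$ are diagonal matrices of indeterminates. Computing the polynomial $Z_H(T;G_1,G_2,G_3)$ from $H$ is #P-hard.*

The lemmata are proved in the Appendix.

*Proof of Theorem 1* (a) Choose a basis in which all $M_y$ are upper triangular. Expanding the matrix products in Eq. (2) gives

$$L(\mathbf r,\mathbf y)=\sum_{i=1}^{|\mathbf r|}\ \sum_{s_0\le\dots\le s_i}\phi(i)\,\alpha_{s_0}\omega_{s_i}\prod_{l=1}^i M_{y_{r_l}}(s_{l-1},s_l).\tag{7}$$

A nondecreasing path is determined by how often it visits each state. In a nonzero term, a state whose component is zero is visited at most once. There are thus $\mathcal O(n^k)$ nonzero terms, each a product of functions of single labels.

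Apply this expansion to $L_1$. By Eq. (3), the expectation of each term times $L_2$ takes $\mathcal O(n)$ operations. Their sum is $\mathbb E[L_1L_2]$. All numbers involved have polynomial bit length.

(b) Use the given component on both sides of a network, and take $T$ from Lemma 3. Let $B_i$ be a generic projection of $T$ onto argument $i$, which indexes the rows, and one other argument, which indexes the columns. By Lemma 1, $B_i$ is invertible and has no zeros.

Given $H$, place a copy of $T$ on side 1 for each left vertex and on side 2 for each right vertex. Represent each edge of color $i$ by two copies of $B_i$ and three new items:

$$\underset{\text{side 1}}{T}\ \overset{z_1}{\longleftrightarrow}\ \underset{\text{side 2}}{B_i}\ \overset{z_2}{\longleftrightarrow}\ \underset{\text{side 1}}{B_i^{\mathsf T}}\ \overset{z_3}{\longleftrightarrow}\ \underset{\text{side 2}}{T}.\tag{8}$$

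Items $z_1$ and $z_3$ each fill argument $i$ of a copy of $T$ and the row argument of a copy of $B_i$. Item $z_2$ fills both column arguments. Each of them occurs once per side. Give $z_j$ the diagonal entries of $S_{ij}$ as weights on its two admissible labels. The network polynomial is then the polynomial of Lemma 5, and Lemma 4 completes the reduction.

It remains to verify the criterion. Triangular matrices satisfy Eq. (4). Because the trace is cyclic and adjacent transpositions generate all reorderings, Eq. (4) is equivalent to

$$\operatorname{tr}(XC)=0\quad\text{for all }X\in\operatorname{span}\{M_u\}\text{ and all }C=M_yM_{y'}-M_{y'}M_y.$$

This can be tested on a basis of the span, which is found in polynomial time by extending words one label at a time.

If the test succeeds, all positive powers of $XC$ have trace zero, so $XC$ is nilpotent. On a component of dimension at least two, $X$ ranges over all matrices, which forces $C$ to vanish there. The $N_y$ would then commute, contradicting Burnside's theorem. Hence all components have dimension one. ∎

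## 4 Periodic measures

Call a function *paired* if it is a product of functions of disjoint sets of at most two labels. For binary labels, call it *rigid* if it is a product of functions of disjoint sets of labels, each of which vanishes outside some pair of complementary strings. A measure has a *paired expansion* if one can compute, in time polynomial in $m$, paired functions in factored form whose sum equals $g$ on $\mathcal Y^m$. A *rigid expansion* is defined in the same way.

**Theorem 3** (Complete classification for binary relevance) *Let $L$ be any finite-state measure with $\mathcal Y=\{0,1\}$. If $L$ has a paired or a rigid expansion, then $\mathrm{Compare}(L)$ can be solved in polynomial time. Otherwise it is #P-hard. A paired expansion yields a polynomial-time algorithm for every number of grades.*

We need one more lemma, whose proof is in the Appendix.

**Lemma 6** (Expansions) *If all segment functions of all components of dimension at least two are paired, then $L$ has a paired expansion. For binary labels, the same holds with "rigid" in place of "paired".*

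*Proof of Theorem 3* Expand both $L_1$ and $L_2$. It suffices to compute the expectation of the product of one term from each expansion. Two paired terms link the items into disjoint paths and cycles, each of which is evaluated by multiplying $|\mathcal Y|\times|\mathcal Y|$ matrices. Two rigid terms link the items into connected groups in which one label determines all others, so each group has at most two assignments. Both cases take polynomial time.

Suppose that neither expansion exists. By Lemma 6, some component $N$ has a segment function with a block of size at least three. Lemma 1 yields an indecomposable ternary projection $T$.

Likewise, some component $N'$ has a segment function with an indecomposable factor that is not supported on two complementary strings. This factor has at least two arguments. Each of them takes both values on its support, since it would otherwise split off. If every pair of arguments took only two joint values, the support would consist of two complementary strings. Hence some pair takes at least three. By Lemma 1, the generic projection $B$ onto this pair is invertible and has at most one zero.

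If $N$ itself has a segment function that is not rigid, choose $N'=N$ and use the network of Eq. (8) with $B_i=B$.

Otherwise $T$ is supported on exactly two complementary strings. Two of its three arguments agree on both strings, and the generic projection onto these two is an invertible diagonal matrix $C$. Use $N$ on side 1 and $N'$ on side 2. Place all copies of $T$ on side 1, and represent each edge by the chain $B,C,B^{\mathsf T}$ on sides $2,1,2$. The matrix $C$ can be absorbed into the adjacent diagonal weights, so the edge matrices again have the form of Eq. (6).

In both cases, Lemmata 4 and 5 prove hardness. ∎

## 5 Case studies

### 5.1 Frustrated users

A classical stopping rule lets the user give up after too many irrelevant items (Kraft and Lee 1979). These can be counted in total or in an unbroken run (Maxwell et al. 2015). We add either rule to ERR.

Fix an integer $\tau\ge2$ and a rational $\beta\in[0,1]$. The states are counter values $0,\dots,\tau-1$, starting at $0$, and the satisfied state of ERR. Label $0$ increases the counter. At value $\tau-1$, it instead leaves the counter unchanged with probability $\beta$ and ends the session otherwise. A label $y>0$ satisfies the user with probability $\ell(y)$. If it does not, the *total* rule keeps the counter and the *consecutive* rule resets it to $0$. For $\beta=1$, both rules give ERR.

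**Corollary 1** *Under the total rule, $\mathrm{Compare}(L)$ takes $\mathcal O(|D|\,n^{\tau+1})$ operations. Under the consecutive rule, it is #P-hard for every $\beta<1$.*

*Proof* The total rule has triangular matrices with $\tau$ nonzero diagonal positions, so the algorithm of Theorem 1(a) applies.

For the consecutive rule, we first check minimality. The rows $\alpha M_0^j$ for $0\le j<\tau$ and $\alpha M_1$ are independent. The column $M_0^jM_1\omega$ has entry $\ell(1)\beta^{\max(0,\,s+j-\tau+1)}$ at counter value $s$. Subtracting the column for $j=0$ from the others gives a triangular pattern with pivots $\ell(1)(\beta-1)\neq0$. Hence these $\tau$ columns and $\omega$ are independent.

The matrix $M_1$ has rank one and nonzero trace. Exactly one component therefore has $N_1\ne0$, and it satisfies $\operatorname{tr}N_1\ne0$. The words $0^{\tau-1}101$ and $0^\tau11$ are reorderings of each other, with traces $(1-\ell(1))^2$ and $\beta(1-\ell(1))^2$. Both traces come from this component alone, so its dimension is at least two. Its period is one, and Theorem 1(b) applies. ∎

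### 5.2 Grid layouts

Suppose that results are shown in rows of $P$ items. The user collects the gain $2^y-1$ of every item in a row, and moves to the next row with a rational probability $\kappa(y_1,\dots,y_P)>0$ that depends on the labels of that row. This is a finite-state measure whose state records the current row.

**Corollary 2** *For any number of grades, the grid measure is tractable if $\kappa$ is paired and #P-hard otherwise.*

*Proof* If $\kappa$ is paired, so is $g$, and Theorem 3 applies. Otherwise Lemma 1 yields a restricted projection of $\kappa$ that is an indecomposable $2\times2\times2$ tensor without zeros. On a list of complete rows followed by one item of grade $1$, the function $g$ is a product of copies of $\kappa$. Steps 1 and 3 in the proof of Lemma 4 thus evaluate networks built from $\kappa$, and the proof of Theorem 1(b) applies. ∎

In particular, every two-column grid is tractable. This shows that the condition on the period in Theorem 1(b) is needed. Indeed, let $P=2$ and let $\kappa$ have rank at least two. On $m$ rows, the product of the $\kappa$'s has rank at least $2^m$ as a matrix indexed by the labels of the left and the right column. A triangular representation would bound this rank by a polynomial in $m$, as in Eq. (7). Some component of this tractable measure therefore has dimension at least two.

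## 6 Related work

Active comparison of predictive models was introduced by Sawade et al. (2012) and developed for rankings by Sawade et al. (2013). The latter paper is the closest earlier work. It gives algorithms for two measures and no lower bounds. We are not aware of an earlier classification of measures, or of a hardness result for this sampling problem.

Combining two automata that read their variables in different orders is known to be hard when the automata are part of the input and may change from position to position (Fortune et al. 1978; Vergari et al. 2021). Those results do not determine the complexity for a given automaton, which is what Theorems 1 and 3 do. Gurjar et al. (2017) show that equality of two such automata can be tested in polynomial time. Thus one can always decide whether $q^*(x)=0$, even when comparing two values of $q^*$ is #P-hard. Bhattacharyya et al. (2026) approximate the total variation distance between automata that share their structure.

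The networks of Eq. (5) are Holant problems. Dichotomies for Holant problems with free unary functions are known on the Boolean domain and for a symmetric ternary function on three values (Cai et al. 2011, 2013). Paired and rigid functions, and the algorithms for them, come from that literature. So does the strategy of extracting an indecomposable ternary gadget and appealing to the classification of such tensors (Backens 2021). These dichotomies assume an unlimited supply of copies of each function, whereas a query provides two. Lemmata 2 and 3 supply the copies and the gadget, on a domain of any size, and are the main new steps.

Lemma 1(i) is a form of a result of Popescu and Rohrlich (1992); see also Shpilka and Volkovich (2010). Arguments by minimal rank and trace criteria for triangularizability are standard for matrix semigroups (Radjavi and Rosenthal 2000). Components and periods parallel the canonical form of matrix product states (Pérez-García et al. 2007). Interpolation and changes of basis in counting reductions go back to Valiant (1979, 2008).

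## 7 Conclusions

Bounded user memory always makes the optimal distribution for evaluating one ranking function easy to compute. For comparisons under aperiodic measures, the problem is #P-hard unless the user model is triangularizable, as it is for DCG and ERR. For binary relevance, paired and rigid expansions complete the classification.

Two limitations remain. Periodic measures with three or more grades are classified only in part, by Theorems 1 and 3 and Corollary 2. Moreover, our lower bounds concern exact computation, the task solved by Sawade et al. (2013). They do not rule out approximating $q^*$, and importance weighting remains consistent for any approximation with full support.

## Appendix

*Proof of Lemma 1* (i) If arguments $i$ and $j$ lie in different blocks, every projection onto them has rank at most one. Conversely, suppose that all $2\times2$ minors of the projection vanish identically in the other weights. Over the field of rational functions in those weights, $P_f$ is then a linear form in $t_i$ times a linear form in $t_j$. By Gauss's lemma, no irreducible factor of $P_f$ involves both.

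(ii) For each of the three pairs, part (i) gives a minor that is a nonzero polynomial. For generic weights outside the triple, each minor remains a nonzero polynomial in the weights of the third argument. Part (i), applied to the projection, shows that it has one block.

(iii) Each entry of a projection is a polynomial in the weights. Its coefficients are the values of $f$ on the extensions of that entry.

(iv) Fixing argument $i$ to two labels gives two slices, whose ratio is a function of the other two arguments. Say that $i$ *interacts* with $j$ if some such ratio depends on argument $j$. This means that some $2\times2$ minor in arguments $i,j$, with the third argument fixed, is nonzero. Interaction is thus symmetric. An argument that interacts with neither of the others splits off. Hence some argument, say the first, interacts with both others.

Call two labels of the first argument equivalent if their ratio does not depend on the second argument. Define another equivalence relation using the third argument. Each relation has at least two classes, so some pair of labels is inequivalent under both. The ratio for this pair is a matrix with a nonconstant row and a nonconstant column.

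Take the entry where this row and column meet, an entry of different value in the row, and one in the column. They determine a $2\times2$ submatrix on which the ratio depends on both arguments. In the resulting $2\times2\times2$ restriction, no argument can split off. ∎

*Proof of Lemma 2* Each $\mathcal V_m$ is closed under scalar multiplication and lies in the span of the $N_u$ with $|u|=m$. Moreover, $\mathcal V_l\mathcal V_m\subseteq\mathcal V_{l+m}$.

Among the nonzero matrices in all the $\mathcal V_m$ with $m\ge1$, choose $X\in\mathcal V_j$ of least rank $r$. Write $X=BA$, where $B$ has $r$ columns and $A$ has $r$ rows. For $Y\in\mathcal V_m$, the matrix $XYX=B(AYB)A$ has the same rank as $AYB$. By minimality, $AYB$ is zero or invertible.

Consider the multilinear map

$$\gamma(t_1,\dots,t_m)=AN(t_1)\cdots N(t_m)B.$$

Let $\Gamma,\Gamma'$ be nonzero values at two tuples that differ in one place. Every $\Gamma-c\Gamma'$ is also a value. When $c$ is an eigenvalue of $\Gamma\Gamma'^{-1}$, this value is singular and hence zero. Thus $\Gamma$ and $\Gamma'$ are proportional.

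If $\gamma(t)\ne0$, none of the maps $t'\mapsto\gamma(t'_1,\dots,t'_i,t_{i+1},\dots,t_m)$ vanishes identically. Any two tuples with nonzero values can therefore be changed into one common generic tuple, one place at a time, through nonzero values. It follows that $A\mathcal V_mB$ lies in a line.

Let $I=\{m+j:m\ge1,\ A\mathcal V_mB\ne\{0\}\}$, and let $\chi(m+j)\in\mathrm{PGL}_r(K)$ be the class of that line. The identity

$$(AYB)(AY'B)=A(YXY')B$$

shows that $I$ is closed under addition and that $\chi$ is a homomorphism. Its values commute, so it extends to the subgroup of $\mathbb Z$ generated by $I$, which is cyclic. All matrices $AN_uB$ with $u$ nonempty are thus scalar multiples of integer powers of one matrix, and they commute. By Burnside's theorem they span all $r\times r$ matrices. Hence $r=1$.

Choose $u$ with $AN_uB\ne0$. Then $E=XN_u/(AN_uB)$ has the required form $ba$.

The set $J=\{m\ge1:E\in\mathcal V_m\}$ is closed under addition, since $E^2=E$. Let $\pi=\gcd J$. If $aN_ub\neq0$, then $EN_uE$ is a nonzero multiple of $E$, so $\pi$ divides $|u|$.

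Let $R_i$ be the span of the rows $aN_u$ with $|u|\equiv i\pmod\pi$. By irreducibility, the $R_i$ together span all rows, and the vectors $N_ub$ span all columns. A row in $R_i$ annihilates $N_ub$ unless $|u|\equiv-i$. If rows $x_i\in R_i$ sum to zero, each $x_i$ therefore annihilates every $N_ub$ and is zero. So the sum of the $R_i$ is direct.

Since $N_u$ maps $R_i$ into $R_{i+|u|}$, its trace vanishes unless $\pi$ divides $|u|$. Period one thus forces $\pi=1$, and then $J$ contains all large integers. ∎

*Proof of Lemma 3* Let $d\ge2$ be the dimension, and let $E\in\mathcal V_m$ for all $m\ge m_0$.

We first find two arguments in one block. For every $m\ge m_0$, the row $aN_u=aEN_u$ lies in the span of the rows $aN_{u'}$ with $|u'|=m+|u|$. For large $l$, the rows $aN_u$ with $|u|=l$ therefore span $K^d$. The same holds for the columns $N_ub$. The matrix $(f_{2l}(uu'))_{u,u'\in\mathcal Y^l}$ then has rank $d\ge2$. Hence two arguments $i$ and $i+h$ of $f_{2l}$, with $h\ge1$, lie in one block.

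Next we translate this pair. Let $m_0+2l\le p\le m-m_0-2l$. A projection of $f_m$ onto arguments $p$ and $p+h$ is a projection of

$$u\mapsto aXN_uX'b\qquad(u\in\mathcal Y^{2l})$$

onto arguments $i$ and $i+h$. Here $X$ and $X'$ are products of fixed numbers of matrices $N(t)$, and both numbers are at least $m_0$. If all minors vanished identically, they would vanish at $X=X'=E$. There they are the minors for $f_{2l}$, contradicting Lemma 1(i).

So $p$ and $p+h$ lie in one block of $f_m$. By transitivity, all arguments in this range that are congruent modulo $h$ lie in one block.

Finally we remove zeros. Let $\mathcal Y'=\{y:N_y\ne0\}$. By irreducibility, each $y\in\mathcal Y'$ occurs in some word $u_y$ with $f(u_y)\ne0$. For large $m$, choose three arguments that are congruent modulo $h$ and far from each other and from both ends.

Given $y,y',y''\in\mathcal Y'$, place the words $u_y,u_{y'},u_{y''}$ so that these three labels fall on the chosen arguments. The four gaps have lengths at least $m_0$. Substituting $E$ for each gap gives $f(u_y)f(u_{y'})f(u_{y''})\ne0$. Since $E$ lies in the span of the products $N_u$ of each gap length, some labeling of the gaps gives a nonzero value of $f_m$.

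By Lemma 1(ii) and (iii), the generic projection onto the three arguments is indecomposable and has support $\mathcal Y'\times\mathcal Y'\times\mathcal Y'$. Lemma 1(iv), applied on this support, completes the proof. ∎

The next two proofs use the following observation.

*Passing to the closure.* Let $\Psi$ be a fixed polynomial map. Suppose that we know the coefficients of $F\circ\Psi$, where $F$ is an unknown polynomial of degree at most $n$. The equation $\tilde F\circ\Psi=F\circ\Psi$, for $\tilde F$ of degree at most $n$, is a solvable linear system. Its size is polynomial in $n$, because the number of variables is fixed. Any solution agrees with $F$ on the image of $\Psi$, and hence on its Zariski closure. We can therefore evaluate $F$ on this closure in polynomial time.

*Proof of Lemma 4* Write $\mathbf y_{\mathbf r}$ for the word of labels along a list $\mathbf r$.

*Step 1: products of gains.* Fix a word $u$ with $|u|\ge2$ and $g(u)\ne0$. If there were none, minimality would give $M_u=0$ for all $|u|\ge2$, contradicting Lemma 2. Let $x_0$ be a query whose first list has the deterministic labels $u$, and whose second list omits the last item. Its difference $\delta$ is a known constant $c\ne0$.

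Given a query $x$, form a pool from $x$, $x_0$ and their two copies with the lists exchanged. Then $\Delta_\theta=0$, $v(x)=\mathbb E[\delta^2|x;\theta]$ and $v(x_0)=c^2$. The number $v(x)$ is rational, of polynomial bit length and with a computable common denominator. Even an oracle that only compares $q^*(x)$ with $q^*(x_0)$ thus determines it, by binary search on $\lambda(x)$.

Together with the moments from Eq. (3), this gives $\mathbb E[L_1L_2]$ for any two lists. If $\mathbf r^-$ omits the last item of $\mathbf r$, then

$$g(\mathbf y_{\mathbf r})=\big(L(\mathbf r,\mathbf y)-L(\mathbf r^-,\mathbf y)\big)/\phi(|\mathbf r|).$$

Four such computations yield $\mathbb E[g(\mathbf y_{\mathbf r_1})g(\mathbf y_{\mathbf r_2})]$.

*Step 2: components.* By minimality, each entry of $M_u$ is a fixed linear combination of values $g(sus')$ with fixed words $s,s'$. These words can be attached to either list as new items with deterministic labels. We thus obtain every entry of $\mathbb E[M_{\mathbf y_{\mathbf r_1}}\otimes M_{\mathbf y_{\mathbf r_2}}]$. Changing the basis and reading off diagonal blocks gives $\mathbb E[N_{\mathbf y_{\mathbf r_1}}\otimes N'_{\mathbf y_{\mathbf r_2}}]$.

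*Step 3: indeterminate weights.* Replace the label probabilities by the weights of the item types. The expectation becomes a polynomial in a fixed number of variables, of degree at most the number of items. At positive integer weights, it is a known multiple of the expectation under the normalized weights. Interpolation on an integer grid recovers all its coefficients.

*Step 4: cutting.* Let $E\in\mathcal V_j$ be the cut matrix of $N$. Form $\mathbf r_1$ by concatenating the segments of side 1. Insert $j$ new items before, between and after the segments, using the same $j$ new types each time. These items occur only in $\mathbf r_1$, so every insertion contributes the same matrix $X=N(t_1)\cdots N(t_j)$. Form $\mathbf r_2$ in the same way, with further new types and a matrix $X'$.

The polynomial from Step 3 now has the form $F(X,X',t)$. Here $t$ collects the weights of the original types, and the degree of $F$ is linear in the size of the network. Passing to the closure gives $F(E,E',t)$, which equals the network polynomial times the nonzero matrix $E\otimes E'$. ∎

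*Proof of Lemma 5* We use two published results. First, counting perfect matchings in 3-regular bipartite graphs is #P-hard (Dagum and Luby 1992). Such a graph is properly 3-edge-colored in polynomial time by removing perfect matchings. Second, invertible linear maps on the three arguments transform every indecomposable $2\times2\times2$ tensor into either $e_0^{\otimes3}+e_1^{\otimes3}$ or

$$W=e_1\otimes e_0\otimes e_0+e_0\otimes e_1\otimes e_0+e_0\otimes e_0\otimes e_1$$

(Dür et al. 2000). This is stated over $\mathbb C$ and carries over to $K$ by the Nullstellensatz.

We first show that the matrices in Eq. (6) are Zariski dense. For a matrix $G$ without zeros, call $G_{00}G_{11}/(G_{01}G_{10})$ its cross ratio. Two such matrices with the same cross ratio differ by diagonal scalings of rows and columns.

Some column of $B_i$ has no zero. If the diagonal matrix $S$ selects this column alone, then $B_iSB_i^{\mathsf T}$ has no zeros and cross ratio one. For generic $S$ it has no zeros and is invertible, so its cross ratio differs from one. The cross ratio is thus a nonconstant rational function of $S$ and attains all but finitely many values. This proves density.

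Passing to the closure gives $Z_H(T;G_1,G_2,G_3)$ as a polynomial in three arbitrary matrices. Substitute $G_i=A_i^{\mathsf T}A_i$ and absorb one factor into each end of every edge:

$$Z_H(T;A_1^{\mathsf T}A_1,A_2^{\mathsf T}A_2,A_3^{\mathsf T}A_3)=Z_H\big((A_1\otimes A_2\otimes A_3)T;\,I,I,I\big).$$

In both cases of the classification, $W$ lies in the closure of the tensors $(A_1\otimes A_2\otimes A_3)T$, because

$$\varepsilon^{-1}\big((e_0+\varepsilon e_1)^{\otimes3}-e_0^{\otimes3}\big)=W+\mathcal O(\varepsilon).$$

Passing to the closure once more gives $Z_H(W;I,I,I)$. This sum counts the sets of edges that meet every vertex exactly once, that is, the perfect matchings of $H$. ∎

*Proof of Lemma 6* Expand $g$ on $\mathcal Y^m$ in the block triangular basis. Sum over the at most $w-1$ positions at which a path moves to a later component, and over its states at both ends and immediately before and after these moves. This gives $\mathcal O(m^{w-1})$ terms. Each is a product of functions of single labels and of at most $w$ entries of matrices $N_u$, taken over disjoint intervals $u$.

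For a component of dimension one, such an entry is itself a product of functions of single labels. For a larger component, the rows $aN_s$ and the columns $N_{s'}b$ span the whole space. Each entry is therefore a fixed linear combination of functions $h(u)=f(sus')$. Fixing arguments preserves both pairedness and rigidity, so an expansion of polynomial size exists.

It remains to find the factors of each $h$. Whether a matrix product with one label per factor vanishes identically can be tested in polynomial time, by propagating a basis for the span of its partial products (Raz and Shpilka 2005). We discard $h$ if it is zero. Otherwise, fixing labels one at a time gives a word $u^*$ with $h(u^*)\ne0$.

In the paired case, a set $Q$ of at most two arguments splits off if and only if

$$h(u)\,h(u^*)=h(u_Q,u^*_{-Q})\,h(u^*_Q,u_{-Q})\quad\text{for all }u.$$

For each fixed $u_Q$, this is a test of the same kind on a difference of two matrix products. In the rigid case, tests with one or two fixed arguments reveal which labels are constant on the support, and which others are always equal or always opposite.

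In both cases we obtain the blocks. Each factor is then read off, up to a scalar, by fixing the labels outside its block to $u^*$. The value $h(u^*)$ determines the overall scalar. ∎

*Proof of Theorem 2* For $k\ge1$ we define a measure with labels $0,1,2,3$, discount $\phi=1$ and $4k+3$ states. Labels $2$ and $3$ serve as opening and closing brackets.

For each $\sigma\in\{0,1\}$ there is a chain of states $o_0,i_1,o_1,\dots,i_k,o_k$. From a separate initial state, label $\sigma$ leads to $o_0$ in chain $\sigma$. Every label has a loop at each $o_l$. Label $2$ also leads from $o_{l-1}$ to $i_l$, and label $3$ leads from $i_l$ to $o_l$. All these transitions have weight one. In chain $\sigma$, label $\sigma$ has a loop of weight two at each $i_l$. There are no other transitions, and $\omega$ is the indicator of the two states $o_k$. The matrices are upper triangular.

Given a bipartite graph with sides $U_0,U_1$, create one item for each non-adjacent pair in $U_0\times U_1$, with a uniform label in $\{0,1\}$. The list for side $\sigma$ starts with a deterministic label $\sigma$. For each vertex of $U_\sigma$, it continues with a deterministic $2$, the items that involve this vertex, and a deterministic $3$.

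On this list, $g$ is a sum over all $k$-subsets of $U_\sigma$. The term of a subset is the product of $2\cdot\mathbb I[y_z=\sigma]$ over the items that involve it. The expected product of one term from each list is zero if the two subsets share an item, and one otherwise. Hence $\mathbb E[g(\mathbf y_{\mathbf r_1})g(\mathbf y_{\mathbf r_2})]$ counts the complete bipartite subgraphs with $k$ vertices on each side. Step 1 in the proof of Lemma 4, with the word $0(23)^k$, computes this number from $\mathrm{Compare}(L)$.

Now take a graph with vertex set $V$, and let $U_0$ and $U_1$ be copies of $\{1,\dots,k\}\times V$. Join $(l,v)$ to $(l',v')$ if $l=l'$ and $v=v'$, or if $l\ne l'$ and $v,v'$ are adjacent. Complete bipartite subgraphs that use each index $l$ once on each side correspond to ordered $k$-cliques. Inclusion–exclusion over the $4^k$ pairs of index sets counts them.

An algorithm as in the theorem would thus decide $k$-Clique in time $F'(k)\,|V|^{o(k)}$ for a computable $F'$. This is impossible under the Exponential Time Hypothesis (Chen et al. 2006). ∎

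## References

Backens, M. (2021). A full dichotomy for Holant$^c$, inspired by quantum computation. *SIAM Journal on Computing*, 50(6).

Berstel, J., & Reutenauer, C. (2011). *Noncommutative rational series with applications*. Cambridge University Press.

Bhattacharyya, A., Cormode, G., Fu, Y., & Meel, K. S. (2026). Total variation distance estimation through domain reduction. arXiv:2609.18707.

Cai, J.-Y., Lu, P., & Xia, M. (2011). Dichotomy for Holant\* problems of Boolean domain. In *Proceedings of SODA*.

Cai, J.-Y., Lu, P., & Xia, M. (2013). Dichotomy for Holant\* problems with domain size 3. In *Proceedings of SODA*.

Chapelle, O., Metzler, D., Zhang, Y., & Grinspan, P. (2009). Expected reciprocal rank for graded relevance. In *Proceedings of CIKM*.

Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8).

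Chuklin, A., Serdyukov, P., & de Rijke, M. (2013). Click model-based information retrieval metrics. In *Proceedings of SIGIR*.

Dagum, P., & Luby, M. (1992). Approximating the permanent of graphs with large factors. *Theoretical Computer Science*, 102(2).

Dür, W., Vidal, G., & Cirac, J. I. (2000). Three qubits can be entangled in two inequivalent ways. *Physical Review A*, 62, 062314.

Fortune, S., Hopcroft, J., & Schmidt, E. M. (1978). The complexity of equivalence and containment for free single variable program schemes. In *Proceedings of ICALP*.

Gurjar, R., Korwar, A., Saxena, N., & Thierauf, T. (2017). Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *Computational Complexity*, 26.

Järvelin, K., & Kekäläinen, J. (2002). Cumulated gain-based evaluation of IR techniques. *ACM Transactions on Information Systems*, 20(4).

Kraft, D. H., & Lee, T. (1979). Stopping rules and their effect on expected search length. *Information Processing & Management*, 15(1).

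Maxwell, D., Azzopardi, L., Järvelin, K., & Keskustalo, H. (2015). Searching and stopping: an analysis of stopping rules and strategies. In *Proceedings of CIKM*.

Moffat, A., & Zobel, J. (2008). Rank-biased precision for measurement of retrieval effectiveness. *ACM Transactions on Information Systems*, 27(1).

Pérez-García, D., Verstraete, F., Wolf, M. M., & Cirac, J. I. (2007). Matrix product state representations. *Quantum Information and Computation*, 7.

Popescu, S., & Rohrlich, D. (1992). Generic quantum nonlocality. *Physics Letters A*, 166.

Radjavi, H., & Rosenthal, P. (2000). *Simultaneous triangularization*. Springer.

Raz, R., & Shpilka, A. (2005). Deterministic polynomial identity testing in non-commutative models. *Computational Complexity*, 14.

Sawade, C., Landwehr, N., & Scheffer, T. (2012). Active comparison of prediction models. In *Advances in neural information processing systems*.

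Sawade, C., Bickel, S., von Oertzen, T., Scheffer, T., & Landwehr, N. (2013). Active evaluation of ranking functions based on graded relevance. *Machine Learning*, 92(1).

Shpilka, A., & Volkovich, I. (2010). On the relation between polynomial identity testing and finding variable disjoint factors. In *Proceedings of ICALP*.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3).

Valiant, L. G. (2008). Holographic algorithms. *SIAM Journal on Computing*, 37(5).

Vergari, A., Choi, Y., Liu, A., Teso, S., & Van den Broeck, G. (2021). A compositional atlas of tractable circuit operations for probabilistic inference. In *Advances in neural information processing systems*.
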